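# A Short Proof that Complex Momentum Converges in Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Lorraine, Acuna, Vicol and Duvenaud showed that gradient descent with complex momentum converges on bilinear zero-sum games with simultaneous updates. Their argument uses computer algebra, a grid search and numerical roots of a cubic, and it treats two momentum phases. We give a half-page proof that covers every non-real phase and every payoff matrix. It rests on the definition of a derivative and the fact that $\Re\frac1{1-z}\le\frac12$ outside the open unit disk. The same argument handles alternating updates. Separately, we find the exact range of stable step sizes for simultaneous updates.

## 1 Introduction

Bilinear zero-sum games are the standard first test for an optimizer in games, because their gradient field is a pure rotation. Simultaneous gradient descent fails this test, and real momentum does not repair it [2, 3]. Lorraine et al. [1] found that a *complex* momentum coefficient $\beta$ does.

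Their main result [1, Corollary 1] states that some real step size $\alpha$ and complex $\beta$ give convergence on these games. It further states that, for small $\epsilon$, the phase $\arg(\beta)$ can be prescribed to be $\epsilon$ or $\pi-\epsilon$. They check this for $\epsilon=\pi/16$, and their experiments suggest that every non-real phase works.

We prove this without computing any eigenvalue. For a small step size, an unstable eigenvalue of the update would have to lie near $1$. One inequality on $\beta$ excludes such eigenvalues, and that inequality holds as $|\beta|\to1$ because $|1-e^{i\arg(\beta)}|<2$.

### Contributions

- We give a short proof of convergence for every non-real phase, including for singular and rectangular games (Theorem 1). The whole proof is in Appendix A.1.
- We reuse the argument for alternating updates (Corollary 1).
- As a supplement, we give the stability region in closed form (Proposition 1). Theorem 1 does not depend on it.

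## 2 Background

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\rho$ for the spectral radius. A sequence *converges linearly* if its distance to its limit is $O(q^j)$ for some $q<1$. Beyond basic linear algebra, the main proof uses only Gelfand's formula: $\|R^j\|^{1/j}\to\rho(R)$ for every square matrix $R$.

### 2.1 Game Formulation

For any real matrix $M$, consider

$$\min_{\theta_A}\max_{\theta_B}\ \theta_A^\top M\theta_B .$$

With joint parameters $\omega=[\theta_A,\theta_B]\in\mathbb R^d$, the joint gradient is $J\omega$, where

$$J=\begin{bmatrix}0&M\\-M^\top&0\end{bmatrix},\qquad J^\top=-J,\qquad \|J\|=\|M\|.$$

The Nash equilibria are the points of $\ker J$. A game with additional linear terms reduces to this one by a translation, provided it has an equilibrium.

### 2.2 Limitations of the Existing Proof

The only earlier proof we know is that of [1]. The result also appears in the thesis [4].

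**Computation:** That proof splits the dynamics into $3\times3$ blocks and obtains their characteristic cubic with Mathematica. It then finds parameters by grid search and evaluates the roots numerically. In one of its two cases, the largest root has modulus about $0.9998$.

**Phases:** Each phase needs a new computation, so the argument does not reach arbitrarily small $\epsilon$.

**A shared step size:** For each phase, the roots are checked at one value of $\alpha|\lambda|$, where $\lambda$ is an eigenvalue of $J$. Using one $\alpha$ in all eigenspaces also requires stability at the smaller values, which is used there without proof.

### 2.3 Coming up with the Proof

This paragraph is only motivation. Complex momentum gives the gradient from $k$ steps ago the weight $h_k=\Re(\beta^k)$. If $H(z)=\sum_{k\ge0}h_kz^{-k}$, the weighted mean age of these gradients is $-H'(1)/H(1)$. Since the weights change sign, this age can be negative, and then the method extrapolates. In a rotational field, using the gradient at the midpoint of a step preserves the distance to the equilibrium. So we expect convergence when the method looks more than half a step ahead, that is, when $H'(1)>H(1)/2$.

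## 3 Convergence of Complex Momentum

Let $\alpha>0$, $\beta\in\mathbb C$ and $\mu^0\in\mathbb C^d$. The simultaneous update [1, Algorithm 1] is

$$\mu^{j+1}=\beta\mu^j-J\omega^j,\qquad \omega^{j+1}=\omega^j+\alpha\,\Re(\mu^{j+1}).\tag{SimCM}$$

In the alternating update (AltCM), player $A$ moves first, and player $B$ evaluates its gradient at $\theta_A^{j+1}$. All proofs are in Appendix A.

### 3.1 Dynamics of the Update

We track the buffer together with its conjugate. Under (SimCM), the triple $(\mu^j,\bar\mu^j,\omega^j)$ evolves by the linear map $R:(u,v,w)\mapsto(u',v',w')$ on $\mathbb C^{3d}$, where

$$u'=\beta u-Jw,\qquad v'=\bar\beta v-Jw,\qquad w'=w+\tfrac\alpha2(u'+v').\tag{1}$$

The function $H$ has the closed form

$$H(z)=\frac12\left(\frac z{z-\beta}+\frac z{z-\bar\beta}\right),\tag{2}$$

and our condition on the momentum is

$$H'(1)>\tfrac12H(1).\tag{3}$$

**Theorem 1 (Convergence at every non-real phase).**

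*(a) If $\phi\notin\pi\mathbb Z$, then $\beta=re^{i\phi}$ satisfies (3) for all $r<1$ close enough to $1$.*

*(b) If $|\beta|<1$ and (3) holds, there is $c>0$, depending only on $\beta$, with the following property. For every $M$ and every $\alpha>0$ with $\alpha\|M\|\le c$, (SimCM) converges linearly from any initialization to a Nash equilibrium, with $\mu^j\to0$.*

**How does this compare?** Taking $\phi=\epsilon$ and $\phi=\pi-\epsilon$ gives all of [1, Corollary 1], for every $\epsilon\in(0,\pi)$. As in [1], the momentum does not depend on the game, and the step size scales as $1/\|M\|$.

Alternation supplies half a step of look-ahead by itself, so it needs a weaker condition.

**Corollary 1 (Alternating updates).** *If $|\beta|<1$ and $H'(1)>0$, then the conclusion of Theorem 1(b) holds for (AltCM). This includes every $\beta$ covered by Theorem 1(b), and every $\beta\in(-1,0)$.*

### 3.2 What about Larger Step Sizes?

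Theorem 1 asserts that $c$ exists. A separate calculation shows how large it can be.

**Proposition 1 (Exact stability region).** *Let $\beta=a+ib$ with $r=|\beta|<1$, and put $D=2b^2-(1-r^2)(1-a)$. For invertible $M$ and $\alpha>0$, we have $\rho(R)<1$ if and only if*

$$D>0\qquad\text{and}\qquad \alpha\|M\|<s_*:=\frac{(1-r^2)\,|1+\beta|}{a+r^2}\sqrt{\frac{D}{1+a}}.$$

The momenta chosen in [1] are $0.9e^{i\pi/16}$ and $0.986e^{15i\pi/16}$. They give $s_*\approx0.031$ and $s_*\approx0.81$. This confirms the ranges $\alpha\|M\|\le0.025$ and $\alpha\|M\|\le0.75$ proposed there. For real $\beta\in(-1,1)$ we have $D<0$, in agreement with [2, 3].

### 3.3 Scope and Limitations

Our global results concern unconstrained bilinear games with exact gradients, and we do not optimize the rate. For nonlinear games, Lorraine et al. use the following classical result of Ostrowski [5], which contains their Theorem 1. Our results above do not need it. We include its standard proof for completeness.

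**Proposition 2 (Local convergence; classical).** *Let $F:\mathbb R^N\to\mathbb R^N$ be differentiable at a fixed point $\xi^*$, with Jacobian $R$ satisfying $\rho(R)<1$. Iterates of $F$ started near $\xi^*$ satisfy $\|\xi^j-\xi^*\|=O((\rho(R)+\epsilon)^j)$ for every $\epsilon>0$.*

For example, the Dirac-GAN of [1] linearizes at the origin to the game with $M=\frac12$. The proof of Theorem 1 gives $\rho(R)<1$ for that game. So every non-real phase admits parameters that converge locally on the Dirac-GAN.

## 4 Related Work

**Momentum in games:** The closest work is [1], which contributes the algorithm, the statement, and the observation that all non-real phases appear to work. It builds on the spectral analysis of negative momentum by Gidel et al. [2]. Shugart, Wang and Altschuler [6] treat alternating negative momentum in convex-concave games.

**Bilinear zero-sum games:** Zhang and Yu [3] use Schur's criterion to get exact stability conditions for several methods, including real momentum with both kinds of update. Anagnostides and Penna [7] and Anagnostides and Panageas [8] describe methods with memory by transfer functions, reducing convergence to the stability of a polynomial. Our $H$ is such a transfer function, but our main proof needs no polynomial stability test. Xue and Bailey [9] formalize the reduction to scalar games, and use the standard view of alternation as a time shift, which also underlies Corollary 1. The look-ahead intuition comes from optimistic gradient methods [10, 11].

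**Linear multistep methods:** Several of our tools are classical in numerical analysis [12, 13]. These include studying the root near $1$, mapping the disk to a half-plane, and tracking where roots cross the unit circle, as we do for Proposition 1. Our contribution is to use them to reduce the result of [1] to condition (3), and to verify (3) in the limit $|\beta|\to1$.

## 5 Conclusion

Convergence of complex momentum on bilinear zero-sum games follows from the inequality $H'(1)>H(1)/2$. Every non-real phase satisfies it once $|\beta|$ is close enough to $1$. This replaces a numerical check of two phases with a short proof for all of them.

## A Supporting Results

We use one identity about complex numbers. For $z\ne1$,

$$\Re\frac1{1-z}=\frac12+\frac{1-|z|^2}{2|1-z|^2}.\tag{4}$$

### A.1 Proof of Theorem 1

**(a)** From (2),

$$H(1)=\Re\frac1{1-\beta},\qquad H'(1)=\Re\frac{-\beta}{(1-\beta)^2}.$$

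Let $r\to1$. Since $e^{i\phi}\ne\pm1$, we have $H(1)\to\frac12$ by (4), while

$$H'(1)\to\frac{-e^{i\phi}}{(1-e^{i\phi})^2}=\frac1{|1-e^{i\phi}|^2}>\frac14 .$$

So (3) holds for $r$ close to $1$.

**(b)** By (4), $H(1)>0$. By (3) and the definition of the derivative, there is $\delta>0$ such that

$$\Re\frac{H(z)-H(1)}{z-1}>\frac{H(1)}2\qquad\text{whenever }0<|z-1|\le\delta.\tag{5}$$

Set $c=\delta(1-|\beta|)$, and let $\alpha\|J\|\le c$.

First let $J$ be any invertible real antisymmetric matrix. Suppose that $R$ has an eigenvector $(u,v,w)$ whose eigenvalue satisfies $|z|\ge1$. The first two equations of (1) give $u=-Jw/(z-\beta)$ and $v=-Jw/(z-\bar\beta)$. Hence $w\neq0$, and we scale so that $\|w\|=1$. The third equation becomes

$$(z-1)\,w=-\alpha H(z)\,Jw.\tag{6}$$

Here $z\ne1$, because $H(1)Jw\ne0$. Also $|H(z)|\le1/(1-|\beta|)$ by (2), so taking norms in (6) gives $|z-1|\le\delta$.

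Multiplying (6) by $w^*$ gives $z-1=-\alpha H(z)\,w^*Jw$. The number $w^*Jw$ is purely imaginary by antisymmetry, so $H(z)/(z-1)$ is purely imaginary too. Therefore, by (4),

$$\Re\frac{H(z)-H(1)}{z-1}=H(1)\,\Re\frac1{1-z}\le\frac{H(1)}2,\tag{7}$$

which contradicts (5). Thus $\rho(R)<1$, and $(\mu^j,\omega^j)\to0$ linearly.

For general $J$, the iteration decouples along the orthogonal sum $\mathbb R^d=\operatorname{ran}J\oplus\ker J$. On the range, $J$ is invertible and antisymmetric, so that component tends to $0$ linearly. On the kernel, $\mu^j=\beta^j\mu^0$, so $\omega^j$ converges linearly as a geometric series. The limit lies in $\ker J$ and is therefore a Nash equilibrium. ∎

### A.2 Proof of Corollary 1

By the singular value decomposition, orthogonal changes of each player's coordinates split the game into a part with invertible $M$ and coordinates with zero gradient. The latter converge as in A.1, so assume that $M$ is invertible.

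Take an eigenvector of the alternating version of (1), with eigenvalue $|z|\ge1$. Player $B$ now sees $zw_A$ in place of $w_A$. Eliminating the buffers as before gives $w\ne0$ and

$$(z-1)w_A=-\alpha H(z)Mw_B,\qquad (z-1)w_B=\alpha zH(z)M^\top w_A .$$

Using the principal square root, put $\tilde w=[\sqrt z\,w_A,\,w_B]$ and $\tilde H(z)=\sqrt z\,H(z)$. These equations are then (6) for $\tilde w$ and $\tilde H$. Moreover,

$$\tilde H(1)=H(1)>0,\qquad \tilde H'(1)-\tfrac12\tilde H(1)=H'(1)>0 .$$

So $z\neq1$, and $\tilde H$ satisfies (5) for some $\delta>0$.

Set $c=(1-|\beta|)\,\delta/(1+\delta)$. Since $|\sqrt z|\le1+|z-1|$, taking norms in (6) gives

$$|z-1|\le\frac{\delta}{1+\delta}\,(1+|z-1|),$$

that is, $|z-1|\le\delta$. Now (7) for $\tilde H$ gives the same contradiction as before.

Finally, (3) implies $H'(1)>0$, and for $\beta\in(-1,0)$ we have $H'(1)=-\beta/(1-\beta)^2>0$. ∎

### A.3 Proof of Proposition 1

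The eigenvalues of $\alpha J$ are $is$, where $s=\pm\alpha\sigma$ and $\sigma$ runs over the singular values of $M$. Diagonalizing $J$ splits (1) into $3\times3$ blocks with characteristic polynomials

$$p_s(z)=(z-1)(z^2-2az+r^2)+is\,z(z-a).$$

Let $f(s)$ be the largest modulus of a root of $p_s$. The function $f$ is continuous, and it is even by conjugation. It tends to infinity with $s$, because the roots sum to $2a+1-is$.

Put $m=1-r^2$ and $n=a+r^2$. Then

$$2n+m=|1+\beta|^2,\qquad D=2n(1-a)-m(1+a).$$

In particular, $D>0$ implies $n>0$, so $s_*$ is then defined and positive.

**Roots on the unit circle.** Suppose $s>0$ and $p_s$ has a root $z=x+iy$ with $|z|=1$. Since $p_s(1)=is(1-a)\ne0$, we have $x<1$. With $t=x-a$, the real and imaginary parts of $p_s(z)/z=0$ read

$$(1-x)(2t+m)=-sy,\qquad y(2t-m)=-st.\tag{8}$$

Eliminating $s$ and using $y^2=(1-x)(1+a+t)$ gives $t(2t+m)=(1+a+t)(2t-m)$. This simplifies to $2nt=m(1+a)$, and hence

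$$2n(1+x)=(1+a)|1+\beta|^2,\qquad 2n(1-x)=D,\qquad n(2t+m)=m|1+\beta|^2 .$$

The first identity forces $n>0$ and $x>-1$. The second then gives $D>0$. Squaring the first equation of (8) yields

$$s^2=\frac{1-x}{1+x}\,(2t+m)^2=s_*^2 .$$

So, for $s>0$, the equality $f(s)=1$ is possible only when $D>0$ and $s=s_*$.

**The stable interval.** If $D\le0$, continuity gives $f>1$ on $(0,\infty)$. If $D>0$, then (3) holds, because

$$H'(1)-\tfrac12H(1)=-\tfrac12\,\Re\frac{1+\beta}{(1-\beta)^2}=\frac{D}{2|1-\beta|^4}.$$

Applying A.1 to the scalar game $M=1$ shows that $f(s)<1$ for small $s>0$. By continuity, $f<1$ on $(0,s_*)$ and $f\ge1$ on $[s_*,\infty)$. The claim follows from $\rho(R)=\max_\sigma f(\alpha\sigma)$. ∎

### A.4 Proof of Proposition 2

It suffices to treat $\epsilon$ with $\rho(R)+\epsilon<1$. Let $q=\rho(R)+\epsilon/2$. By Gelfand's formula,

$$\|v\|_*=\sum_{k\ge0}q^{-k}\|R^kv\|$$

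is a finite norm, and it satisfies $\|Rv\|_*\le q\|v\|_*$. By differentiability,

$$\|F(\xi)-\xi^*\|_*\le(\rho(R)+\epsilon)\,\|\xi-\xi^*\|_*$$

on a small $\|\cdot\|_*$-ball around $\xi^*$. Iterates started in this ball stay in it and converge at the stated rate. They eventually enter the corresponding ball for any smaller $\epsilon$, so one neighborhood works for all $\epsilon$. ∎
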